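\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lver}{\mathfrak L^{\mathrm{ver}}}
\newcommand{\Lfull}{\mathfrak L^{\mathrm{full}}}
\newcommand{\mver}{m^{\mathrm{ver}}}
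\newcommand{\dcon}{d_{\gamma,R}}
\newcommand{\dpack}{d_{\mathrm{pack}}}
\newcommand{\dsun}{d_{\mathrm{sun}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\Bin}{Bin}

\title{PAC Learning from Demonstrations and a Verifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Systems that write proofs or programs are trained from two sources: \emph{demonstrations}, each showing one correct answer, and a \emph{verifier} that checks answers proposed by the learner. Hanneke, Mansouri, Pour, Shaeiri and Wang characterized learning from demonstrations when the number of correct answers is bounded, and learning from a verifier when the number of possible answers is finite. We characterize learning from both sources together, and we allow exponentially or infinitely many correct answers. Our one assumption is that the possible sets of correct answers at each single input have Littlestone dimension at most $\lambda$, as they do when each has a $\lambda$-bit description.

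We show that learning a class from demonstrations and a verifier is equivalent to learning its \emph{consensus class} from complete sets of correct answers. This class consists of the votes among hypotheses in which every label is decided by a $1-1/R$ supermajority, where $R$ measures the verification budget. The resulting dimension determines the best achievable error exactly. It determines the number of demonstrations up to a factor $\widetilde O(\lambda/\eps^3)$ and a constant change of scale, and the number of verifier calls up to a polynomial. The factor $\lambda$ is necessary, and the equivalence fails if only the VC dimension at each input is bounded.

With at most $\ell$ correct answers, consensus can be replaced by \emph{sunflower kernels}. Every learnable class then needs only $\widetilde O(1/\eps)$ demonstrations, against $\eps^{-\ell}$ in the worst case without a verifier. We also characterize bandit learnability for countable label spaces. Finally, with three correct answers per input, verifying at the demonstrated inputs can be exponentially cheaper than any method that verifies only elsewhere.
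\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The theory of PAC learning \cite{valiant} explains what can be learned from labeled examples in terms of combinatorial dimensions: the VC dimension for two labels \cite{vc,blumer} and the DS dimension for arbitrarily many \cite{brukhim}. In these results an input has one correct label. A theorem or a programming task has many, and the learner needs to find just one.

Hanneke, Mansouri, Pour, Shaeiri and Wang \cite{source} began the PAC theory of such tasks and showed that it is sensitive to the feedback. If each input has at most $\ell$ correct labels, then a class is learnable from demonstrations exactly when the intersections of $\ell+1$ of its hypotheses are learnable from full sets of correct labels, and order $\eps^{-\ell}$ demonstrations may be needed. If the learner instead submits labels to a verifier, they obtain the rate $1/\eps$, multiplied by the size of the label space.

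For proofs and programs, both the number of correct answers and the number of possible answers are exponential in the length of an answer, so both guarantees are far too weak. Practice combines the two sources: demonstrations get the learner started, and it then trains on its own verified attempts \cite{star}. How much the second stage can add to the first is debated \cite{yue}.

We determine what the combination can learn. A verifier does not reveal the set of correct labels, since it says nothing about labels that the learner never tries. The demonstrations decide which labels are worth trying, and each verified label may suggest further labels at other inputs. We show that the limit of this process is described by one operation on the class, which plays the role that intersection plays in \cite{source}.

\subsection{Learning with a Verifier}\label{sec:model}

The instance space $\X$ and the label space $\Y$ are countable. A \emph{hypothesis} $h$ assigns to each input a set $h(x)\subseteq\Y$ of \emph{correct labels}, which may be infinite. We write $\supp(h)=\{x:h(x)\ne\emptyset\}$, so empty values encode partial hypotheses. A \emph{class} $\cH$ is a set of hypotheses, at least one of which has nonempty support.

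Fix a target $h^\star\in\cH$. A law on $\X\times\Y$ is \emph{compatible} with $h^\star$ if $y\in h^\star(x)$ almost surely, and we denote its input marginal by $P$. An \emph{$(m,q)$-learner} may use private randomness, and it
\begin{itemize}
\item[--] receives $m$ independent \emph{demonstrations} $(x_i,y_i)$ from an unknown compatible law;
\item[--] makes at most $q$ adaptive \emph{verifier calls}, each asking whether $a\in h^\star(x_i)$ for an index $i$ and a label $a$ of its choice;
\item[--] outputs a predictor $g:\X\to\Y$, whose error is $L(g)=\Pr_{x\sim P}[g(x)\notin h^\star(x)]$.
\end{itemize}
The verifier is not available at test time. Let $\Lver_{m,q}(\cH)$ be the infimum, over $(m,q)$-learners, of the worst-case expected error. By Markov's inequality, PAC learnability in this model is equivalent to $\inf_{m,q}\Lver_{m,q}(\cH)=0$, and we then call $\cH$ \emph{learnable with a verifier}. Let $\mver_\cH(\eps)$ be the least $m$ such that $\Lver_{m,q}(\cH)\le\eps$ for some finite $q$.

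We compare this model with those of \cite{source}. Learning from demonstrations alone is the case $q=0$. Under \emph{bandit feedback} the labels $y_i$ are withheld and there is one call per example. Under \emph{full-set feedback} the learner sees the sets $h^\star(x_i)$, and $\Lfull_M(\cG)$ denotes the minimax expected error for a class $\cG$ from $M$ such examples. We ask:
\begin{center}
\emph{Which classes can be learned from demonstrations and a verifier,\\ and how much of each is needed?}
\end{center}

\subsection{Main Results}\label{sec:results}

Table~\ref{tab:summary} places our characterizations next to the known one for demonstrations alone.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Learnable if and only if & Demonstrations\\
\midrule
no verifier, $|h(x)|\le\ell$ \cite{source} & $\dpack(\cI_{\ell+1}(\cH))<\infty$ & $\widetilde O_\ell(d\,\eps^{-\ell})$\\
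verifier, $\lambda(\cH)<\infty$ & $\forall\gamma\ \exists R:\ \dcon(\cH)<\infty$ & $\widetilde O(\lambda d\,\eps^{-3})$\\
verifier, $|h(x)|\le\ell$ & $\dsun(\cH)<\infty$ & $\widetilde\Theta_\ell(d\,\eps^{-1})$\\
verifier, any class & \multicolumn{2}{l}{demonstrations give a bounded list with a good predictor}\\
bandit, any class & \multicolumn{2}{l}{learnable with a verifier, and coverable}\\
\bottomrule
\end{tabular}
\caption{In each row $d\ge2$ is the dimension in the middle column, taken at $\gamma=\eps/2$ in the second row. The class $\cI_r(\cH)$ consists of the intersections of at most $r$ hypotheses, restricted to any set of inputs.}
\label{tab:summary}
\end{table}

\subsubsection*{Arbitrarily Many Correct Labels}

We replace the number of correct labels by the complexity of the set that they form. Put $\cH(x)=\{h(x):h\in\cH\}$, a family of subsets of $\Y$, and let
\[
\lambda(\cH)=\sup_{x\in\X}\Ldim(\cH(x)),
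\]
where $\Ldim$ is the Littlestone dimension. Sets of size at most $\ell$ give $\lambda\le\ell$. If the correct answers at each input are those accepted by some checker with a $b$-bit description, then $\lambda\le b$. If they form an affine subspace of $\mathbb Q^b$, then $\lambda\le b+1$. A bound on $\lambda$ places no restriction on how the sets at different inputs are related.

Let $R\ge3$ be an integer. A tuple $(u_1,\ldots,u_n)$ of nonempty label sets is an \emph{$R$-consensus pattern} on $(x_1,\ldots,x_n)$ if there is a finitely supported distribution $\mu$ on $\cH$ with
\begin{equation}\label{eq:consensus}
\Pr_{h\sim\mu}\bigl[a\in h(x_i)\,\triangle\,u_i\bigr]\le\frac1R
\qquad(i\in[n],\ a\in\Y).
\end{equation}
Thus any single verifier call is unlikely to tell $h\sim\mu$ from $u$. The \emph{consensus class} $\cC_R(\cH)$ consists of the hypotheses with finite support whose values on the support form an $R$-consensus pattern. It shrinks as $R$ grows.

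A \emph{pattern} of a class $\cG$ on a sequence of inputs is the tuple of values of some member of $\cG$ that is nonempty at all of them. A \emph{$\gamma$-witness} on distinct inputs $x_1,\ldots,x_n$ is a finite nonempty list of patterns, with repetitions allowed, that is hard in every direction: for each $i$, every rule that chooses a label from the other coordinates $v_{-i}$ misses $v_i$ for at least a $\gamma$ fraction of the entries $v$. The \emph{consensus dimension} $\dcon(\cH)$ is the supremum of the sizes $n$ of $\gamma$-witnesses of $\cC_R(\cH)$, and it is $0$ if there are none.

\begin{atheorem}[Demonstrations and a verifier]\label{thm:A}
Let $\lambda=\lambda(\cH)<\infty$. Then
\begin{equation}\label{eq:floor}
\inf_{m,q}\Lver_{m,q}(\cH)
=\inf_{M,R}\Lfull_M(\cC_R(\cH))
=\inf\{\gamma>0:\dcon(\cH)<\infty\text{ for some }R\}.
\end{equation}
In particular, $\cH$ is learnable with a verifier if and only if for every $\gamma>0$ there is $R$ with $\dcon(\cH)<\infty$. Moreover, let $0<\gamma<1$, $R\ge\lambda+3$ and $d=\dcon(\cH)$.
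\begin{itemize}
\item[--] If $\Lver_{m,q}(\cH)<\gamma/4$, then $m\ge(d-1)/2$ or $m+q+2\ge\gamma R/4$.
\item[--] If $d<\infty$, then $\Lver_{m,q}(\cH)\le2\gamma$ for some
\[
m=O\Bigl(\frac{(\lambda+1)(d+1)}{\gamma^3}\log\frac{d+2}{\gamma}\Bigr),
\qquad q=5Rm^2.
\]
\end{itemize}
\end{atheorem}

The constants are absolute, and neither $|\Y|$ nor the number of correct labels appears. The theorem therefore also characterizes polynomial learnability. A sequence of classes $\cH_s$ with $\lambda(\cH_s)\le\mathrm{poly}(s)$ can be learned with $\mathrm{poly}(s,1/\eps)$ demonstrations and calls if and only if $\dcon(\cH_s)\le\mathrm{poly}(s,1/\gamma)$ for some $R\le\mathrm{poly}(s,1/\gamma)$.

\subsubsection*{Boundedly Many Correct Labels}

When all sets have at most $\ell$ labels, a single integer suffices. For $R\ge2$, the \emph{kernel class} $\cK_R(\cH)$ consists of the hypotheses $u$ with finite support for which there are $h_1,\ldots,h_R\in\cH$, not necessarily distinct, with
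\[
h_s(x)\cap h_t(x)=u(x)\qquad(s\ne t,\ x\in\supp(u)).
\]
On these inputs the graphs of $h_1,\ldots,h_R$ form a sunflower with kernel $u$.

We recall the packed dimension $\dpack$ of \cite{source}, with its coverage parameter set to $1/(2\ell+2)$. A \emph{conflict block} at $x_i$ consists of at most $\ell+1$ entries of a list of patterns that agree off $x_i$ and share no label at $x_i$. The dimension is the largest number of distinct inputs carrying a list in which, at every input, disjoint conflict blocks cover at least a $1/(2\ell+2)$ fraction of the entries. Define the \emph{sunflower dimension}
\[
\dsun(\cH)=\min_{R\ge2}\dpack(\cK_R(\cH)).
\]

\begin{atheorem}[Sunflower kernels]\label{thm:B}
Suppose that $|h(x)|\le\ell$ for all $h\in\cH$ and $x\in\X$. Then $\cH$ is learnable with a verifier if and only if $p=\dsun(\cH)$ is finite. In that case, for $\eps\le1/(8(\ell+1)^2)$,
\[
\frac{p-1}{16(\ell+1)^2\eps}\le\mver_\cH(\eps)\le O_\ell\Bigl(\frac{p+1}{\eps}\log^2\frac{p+2}{\eps}\Bigr).
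\]
For each $R\ge2$, the upper bound with $\dpack(\cK_R(\cH))$ in place of $p$ is attained with at most $\ell^2Rm^2$ calls, where $m$ is the number of demonstrations.
\end{atheorem}

Since $\cK_2(\cH)\subseteq\cI_2(\cH)$, only intersections of two hypotheses can obstruct learning with a verifier. In particular, every class that is learnable from demonstrations at the rate $\eps^{-\ell}$ becomes learnable at the rate $\widetilde O(1/\eps)$, with a number of calls that does not depend on $|\Y|$.

\subsubsection*{What a Verifier Adds}

The next result needs no assumption on the class. In the \emph{agnostic} model, triples $(x,A,y)$ with $y\in A$ come from an arbitrary law. The learner sees $(x,y)$ and may ask whether labels belong to $A$. With probability $1-\delta$ it must achieve $\Pr[g(x)\notin A]\le\inf_{h\in\cH}\Pr[h(x)\ne A]+\eps$, the benchmark of \cite{source}. Call $\cH$ \emph{coverable} if there are $\beta>0$ and distributions $\pi_x$ on $\Y$ with $\pi_x(h(x))\ge\beta$ whenever $h\in\cH$ and $x\in\supp(h)$.

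\begin{atheorem}[Lists, agnostic learning and bandit feedback]\label{thm:C}
For every class $\cH$, the following are equivalent.
\begin{itemize}
\item[(i)] $\cH$ is learnable with a verifier.
\item[(ii)] For all $\eps,\delta\in(0,1)$ there are $m,K$ and a randomized map from $m$ demonstrations to $K$ predictors such that, for every target and compatible law, one of the predictors has error at most $\eps$ with probability at least $1-\delta$.
\item[(iii)] $\cH$ is agnostically learnable with a verifier.
\end{itemize}
Moreover, $\cH$ is learnable from bandit feedback if and only if it is coverable and satisfies these conditions.
\end{atheorem}

Together with Theorems~\ref{thm:A} and~\ref{thm:B}, this extends the bandit characterization of \cite{source} from finite to countable label spaces. By (ii), a verifier only selects among boundedly many predictors that the demonstrations already provide. Quantitatively, however, this selection can be worth an exponential factor.

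\begin{atheorem}[An exponential gain]\label{thm:D}
For every $n\ge2$ there is a class $\cH$ with $2^n$ inputs, $2^{n+2}$ labels and three correct labels per input such that $\Lver_{m,6n}(\cH)\le3n/(m+1)$ for all $m$. Yet consider any learner that receives $m$ demonstrations, makes $q$ calls at arbitrary inputs \emph{other than the demonstrated ones}, and proposes $k$ labels at the test input. For some target and compatible law, the probability that any of these labels is correct is at most $(m+q+k)/2^n$.
\end{atheorem}

The lower bound covers demonstrations alone, the verifier alone, and every two-stage method that uses separate inputs for imitation and for verification.

\subsubsection*{Limits of the Reduction}

\begin{atheorem}[The Littlestone bound is needed]\label{thm:E}
Each of the following classes satisfies $\Lfull_1(\cC_R(\cH))=0$ for all $R\ge4$.
\begin{itemize}
\item[(a)] For every $n$, a class with $\lambda(\cH)\le n$ and $\Lver_{m,q}(\cH)\ge1-m/n$ for all $m,q$.
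\item[(b)] A class in which every $h(x)$ is finite and every $\cH(x)$ has VC dimension at most two, but $\Lver_{m,q}(\cH)=1$ for all $m,q$.
\end{itemize}
\end{atheorem}

\subsection{Organization}

Sections~\ref{sec:related}--\ref{sec:conclusion} contain earlier work, the ideas of the proofs and open problems. Tools and examples follow in Sections~\ref{sec:prelim} and~\ref{sec:examples}. We prove Theorem~\ref{thm:A} in Sections~\ref{sec:reduction} and~\ref{sec:dimension}, Theorem~\ref{thm:B} in Section~\ref{sec:sunflower}, Theorems~\ref{thm:C} and~\ref{thm:D} in Section~\ref{sec:adds}, and Theorem~\ref{thm:E} in Section~\ref{sec:limits}.

\section{Related Work}\label{sec:related}

\paragraph{Several correct answers.}
The closest work is \cite{source}, which treats demonstrations and verification separately. From it we take the idea of comparing a feedback model with full-set learning of a larger class, and Theorem~\ref{thm:B} uses its packed dimension and compression scheme. Joshi et al.~\cite{joshi} learn finite reward classes from demonstrations, and Chakraborty and Ma~\cite{chakraborty} study the benefit of several responses. Pour, Mansouri and Ben-David~\cite{pour} study online versions of the problem.

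\paragraph{Bandit and query feedback.}
With one correct label, the bandit DS dimension determines the realizable bandit sample complexity up to logarithmic factors \cite{banditds}. Hutton, Melrod and Shao~\cite{hutton} introduce a related dimension for query feedback. In our model a verifier adds nothing when there is one correct label, since the demonstration already reveals it. Coverability is a uniform version of the positive maximin volume of Hanneke and Wang~\cite{hw}. The role of coverage in training language models is studied in \cite{foster}.

\paragraph{Membership queries.}
Hanneke, Mehrotra, Velegkas and Zampetakis~\cite{hmvz} study Valiant's original model, which also combines positive examples with membership queries. There the task is to recognize positive points, and finite VC dimension is necessary. Our learner must produce a positive pair for a given input, and the classes of correct pairs may have infinite VC dimension.

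Exact query learning is governed by certificates \cite{hegedus,hprw}, and Chase and Freitag~\cite{chase} combine certificates with the Littlestone dimension. The inner step of our learner, which guesses a set and then looks for a certificate against the guess, comes from this line of work. Those bounds depend on the size or Littlestone dimension of the whole class, which may be infinite here. The new difficulty is to generalize to unseen inputs when only each $\cH(x)$ is simple.

\paragraph{Supermajorities and sunflowers.}
Votes that are nearly unanimous on every question appear as good sets in the stable regularity lemma \cite{ms} and in later work on Littlestone classes \cite{mm}. The search in Section~\ref{sec:sunflower} uses the greedy step of the Erd\H{o}s--Rado sunflower lemma \cite{er}.

\section{Technical Overview}\label{sec:overview}

\subsection{From Verification to Consensus}

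A first attempt is to recover $h^\star(x_i)$ by verifier calls and then run a full-set learner. This fails even with two correct labels, because the second label may be impossible to guess. The learner ends up with an incomplete picture of each set, and these pictures need not be realizable by $\cH$.

Consensus patterns are the pictures that a small budget cannot refute. If the target is drawn from the distribution $\mu$ in \eqref{eq:consensus}, then far fewer than $R$ calls will probably all be answered according to $u$. So a learner for $\cH$ must also succeed on $u$. Conversely, if $u$ is not a consensus pattern, the minimax theorem gives a random call that refutes $u$ with probability of order $1/R$, whatever the target. Littlestone's algorithm revises the guess at an input so that it is refuted at most $\lambda$ times. Hence the guesses on any fixed sample can be driven to a consensus pattern.

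\subsection{From Consensus to Generalization}

It is tempting to give this pattern to a full-set learner for $\cC_R(\cH)$. But the guess at one input was built from counterexamples chosen by looking at the entire sample, and one label from an infinite alphabet can encode that entire sample. The guesses are not independent, and a predictor that fits them need not generalize. Theorem~\ref{thm:E}(a) exhibits this failure. With at most $\ell$ correct labels there is an easy repair: use only subsets of $h^\star(x_i)$, which carry at most $\ell$ extra bits each.

In general we keep the guesses independent. We divide the sample into $T$ blocks and process them in order. When its turn comes, a block is frozen. Each later example is then inserted, alone, into a private copy of that block, and it keeps only a counterexample found at its own input. Given the frozen blocks, the later examples remain independent and identically distributed.

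By symmetry, the probability that a later example is refuted equals the expected fraction of the block that can be refuted. One example is refuted at most $\lambda$ times, so these fractions sum to at most $\lambda$. In a typical block, therefore, all but a $\lambda/T$ fraction of the guesses already form a consensus pattern. A predictor built from a few of them fits the block, and it generalizes by sample compression.

\section{Conclusion}\label{sec:conclusion}

Demonstrations alone require learning the intersections of a class. With a verifier, the learner must handle only the consensus patterns, or only the sunflower kernels when the sets are small. This removes the exponential dependence on the number of correct labels. The description length of the sets enters instead, and only polynomially. Our results concern information, and the learners are not computationally efficient in general. Two quantitative questions remain.

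\begin{itemize}
\item[$\star$] \emph{The exact cost.} The bounds on $q$ in Theorem~\ref{thm:A} differ by a polynomial in $m$, and we do not know the optimal exponent of $1/\gamma$. Can a weighted dimension determine the number of calls up to factors polynomial in $\lambda$ and logarithmic in the other parameters?
\item[$\star$] \emph{Separate inputs for the two stages.} By Theorem~\ref{thm:D}, forbidding calls at demonstrated inputs can cost an exponential factor. Which classes remain polynomially learnable under this restriction?
\end{itemize}

\section*{AI Statement}
This paper, including its proofs, was produced by Claude (Anthropic).

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $[n]=\{1,\ldots,n\}$, and $\Y$ has a fixed enumeration. We let learners output \emph{randomized predictions} $p(\cdot\mid x)$, with error $L(p)=\E_{x\sim P}[1-p(h^\star(x)\mid x)]$. Sampling one label at each input turns such a prediction into a predictor with the same expected error. Averaging over the seed does the reverse.

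For $R\ge3$, a consensus pattern has equal sets at equal inputs. Otherwise some label would be accepted with probability both at least $2/3$ and at most $1/3$. Hence the $R$-consensus patterns on any sequence are exactly the patterns of $\cC_R(\cH)$.

\subsection{Littlestone Dimension}

For a family $V$ of sets, $\Ldim(V)$ is the largest depth of a complete binary tree of membership questions in which every branch is consistent with some member of $V$. We put $\Ldim(\emptyset)=-1$. Let $V^{a,1}$ and $V^{a,0}$ be the members that contain and omit $a$. The \emph{guess} of Littlestone's algorithm \cite{littlestone} is
\[
G(V)=\{a:\Ldim(V^{a,1})\ge\Ldim(V^{a,0})\}.
\]

\begin{lemma}[\cite{littlestone}]\label{lem:guess}
Let $V\ne\emptyset$ have finite Littlestone dimension. Then $G(V)$ contains every label common to the members of $V$. If $A\in V$ and $a\in A\,\triangle\,G(V)$, then the members of $V$ that agree with $A$ at $a$ have Littlestone dimension less than $\Ldim(V)$.
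\end{lemma}

\begin{proof}
A common label has $V^{a,0}=\emptyset$. In the second claim, $A$ lies on a side of the split at $a$ with the smaller dimension, and $\Ldim(V)\ge1+\min_b\Ldim(V^{a,b})$.
\end{proof}

We use the following case of the minimax theorem of Hanneke, Livni and Moran for zero-one games. A family of finite Littlestone dimension on a countable set is countable, so mixed strategies can be truncated to finite support.

\begin{theorem}[\cite{hlm}]\label{thm:minimax}
Let $\cF$ be a nonempty family of subsets of a countable set $\Omega$ with $\Ldim(\cF)<\infty$. Then
\[
\sup_\nu\inf_{F\in\cF}\nu(F)=\inf_\mu\sup_{\omega\in\Omega}\Pr_{F\sim\mu}[\omega\in F],
\]
where $\nu$ and $\mu$ range over the finitely supported distributions on $\Omega$ and $\cF$.
\end{theorem}

\subsection{Compression and Witnesses}

The next lemma is the sample compression argument \cite{lw}, stated in expectation.

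\begin{lemma}\label{lem:compression}
Fix $h^\star$. Let $Z_1,\ldots,Z_n$ be independent and identically distributed, where $Z_j$ consists of an input $x_j\sim P$ and arbitrary further data. Let $p_1,\ldots,p_K$ be randomized predictions, each a fixed function of a fixed set of at most $r$ of the $Z_j$. Put $\widehat L(p)=\frac1n\sum_j[1-p(h^\star(x_j)\mid x_j)]$. For every $\eta>0$ and every $\widehat p$ selected from $p_1,\ldots,p_K$ in any way,
\[
\E L(\widehat p)\le(1+\eta)\Bigl(\E\widehat L(\widehat p)+\frac{\log K}{\eta n}\Bigr)+\frac rn.
\]
\end{lemma}

\begin{proof}
A variable $\xi\in[0,1]$ with mean $L$ satisfies $\E e^{-\eta\xi}\le1-(1-e^{-\eta})L\le e^{-\eta L/(1+\eta)}$. Condition on the data that determine $p_s$, and apply this to the other examples, of which there are at least $n-r$. It follows that
\[
W_s=\frac{\eta(n-r)}{1+\eta}L(p_s)-\eta n\widehat L(p_s)
\]
satisfies $\E e^{W_s}\le1$. By Jensen's inequality, $\E\max_sW_s\le\log K$. Rearrange and use $L(\widehat p)\le1$.
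\end{proof}

\begin{lemma}\label{lem:witness}
If $\cG$ has a $\gamma$-witness on $d\ge2$ inputs, then for every $0<\rho\le1$,
\[
\Lfull_M(\cG)\ge\rho\gamma\Bigl(1-\frac{M\rho}{d-1}\Bigr).
\]
\end{lemma}

\begin{proof}
Put mass $\rho/(d-1)$ on each of $x_1,\ldots,x_{d-1}$ and the rest on $x_d$. Let the target realize a uniformly random entry $v$ of the witness. With probability at least $\rho(1-M\rho/(d-1))$, the test input is some $x_i$ that does not occur in the sample. Given such inputs and the seed, the prediction is a function of $v_{-i}$. It is therefore wrong with probability at least $\gamma$.
\end{proof}

\section{Examples}\label{sec:examples}

All three examples have $\X=\N$ and at most two correct labels per input. The first shows how $R$ measures the cost of search. The other two place our model strictly between those of \cite{source}.

\begin{example}[A hidden key]
For $y\in\N^\N$ and $\theta\in[N]$, let $h_{y,\theta}(x)=\{(y_x,*),\theta\}$. If $R\le N$, varying $\theta$ shows that every pattern of singletons $\{(y_x,*)\}$ is a kernel, so $\dpack(\cK_R(\cH))=\infty$. If $R>N$, two of the $R$ hypotheses share their key. Every kernel then contains one key throughout its support, and $\dpack(\cK_R(\cH))\le1$. Accordingly, one demonstration and $N$ calls learn the class, while by Proposition~\ref{prop:lower} and Lemma~\ref{lem:witness} small error requires $m+q+2=\Omega(N)$.
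\end{example}

\begin{example}[A hidden table]
For a finitely supported $b\in\{0,1\}^\N$, let $h_b(x)=\{b_x,\langle b\rangle\}$, where $\langle b\rangle$ is a label that encodes $b$. One full set identifies the target, and one of the labels $0,1$ is always correct. Still, the class is not learnable with a verifier. On any finite set of inputs, varying $b$ elsewhere shows that every pattern of singletons $\{0\},\{1\}$ is a kernel. So $\dsun(\cH)=\infty$.
\end{example}

\begin{example}[Both sources are needed]
Take all hypotheses with values in $\{\{1,2\},\{1,3\}\}$, the constant hypothesis $\{2,3\}$, and the constants $\{y\}$ for $y\ge4$. The first two groups are not learnable from demonstrations \cite[Section~6]{source}. The last group is not coverable, so it is not learnable from bandit feedback. But one demonstration and one call give error zero. If the demonstrated label is at least $4$, predict it. Otherwise test the label $1$, and predict $1$ if it is accepted and $2$ if not.
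\end{example}

\section{A Reduction between Verification and Full-Set Feedback}\label{sec:reduction}

\subsection{The Lower Bound}

This direction holds for every class.

\begin{proposition}\label{prop:lower}
For all $m,q\ge0$ and $R\ge3$,
\[
\Lfull_m(\cC_R(\cH))\le\Lver_{m,q}(\cH)+\frac{m+q+2}{R}.
\]
\end{proposition}

\begin{proof}
Take an $(m,q)$-learner for $\cH$ with worst-case expected error $\eps$. Given full sets, run it with the first label of each set as the demonstration, and answer its calls from the sets.

Let the target be $u\in\cC_R(\cH)$, with $\mu$ as in \eqref{eq:consensus}, and let $P$ be supported on $\supp(u)$. Write $y(x)$ for the first label of $u(x)$. Let $x_0\sim P$ be the test input and $\widehat y$ the prediction there. The run involves at most $m+q+2$ pairs: the pairs $(x_i,y(x_i))$ for $0\le i\le m$, the calls, and $(x_0,\widehat y)$. Draw $h\sim\mu$ independently of the run, and let $E$ be the event that $h$ agrees with $u$ on all these pairs. By \eqref{eq:consensus}, $\Pr[E^c]\le(m+q+2)/R$.

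Now fix $h$, and let $E_h$ be the event that $y(x_i)\in h(x_i)$ for all $0\le i\le m$. It contains $E$, so we may assume that it has positive probability. Given $E_h$, the pairs $(x_i,y(x_i))$ are independent draws from one law compatible with $h$. On $E$, the run coincides with the run on these demonstrations in which $h$ answers the calls, and $\widehat y\notin u(x_0)$ implies $\widehat y\notin h(x_0)$. Hence $\Pr[E\text{ and }\widehat y\notin u(x_0)\mid h]\le\eps$. Average over $h$ and add $\Pr[E^c]$.
\end{proof}

\subsection{The Upper Bound}

The converse is the main step of the paper.

\begin{theorem}[Conversion of a full-set learner]\label{thm:conversion}
Let $\lambda=\lambda(\cH)<\infty$ and $R\ge3$. For integers $M,T,n\ge1$ and $\eta>0$, put $m=Tn$ and $q=5Rm^2$. Then
\[
\Lver_{m,q}(\cH)\le(1+\eta)\Bigl(\Lfull_M(\cC_R(\cH))+\frac\lambda T+\frac{M\log n}{\eta n}\Bigr)+\frac Mn+e^{-m^2/4}.
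\]
\end{theorem}

We first show that every tuple other than a consensus pattern is cheap to refute.

\begin{lemma}[Refuting calls]\label{lem:refute}
Let $\lambda(\cH)<\infty$, and let $(u_j)_{j\in I}$ be a finite tuple of nonempty sets that is not an $R$-consensus pattern on $(x_j)_{j\in I}$. There is a distribution $\nu$ on $I\times\Y$ such that
\[
\Pr_{(j,a)\sim\nu}\bigl[a\in h(x_j)\,\triangle\,u_j\bigr]\ge\frac1{2R}
\qquad\text{for every }h\in\cH.
\]
\end{lemma}

\begin{proof}
Let $F_h=\{(j,a):a\in h(x_j)\,\triangle\,u_j\}$. Running Littlestone's algorithm separately for each $j$ predicts membership in $F_h$ with at most $\lambda(\cH)|I|$ mistakes. So $\{F_h:h\in\cH\}$ has finite Littlestone dimension. Since \eqref{eq:consensus} fails for every $\mu$, the right side in Theorem~\ref{thm:minimax} is at least $1/R$. Choose $\nu$ within $1/(2R)$ of the supremum on the left.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conversion}]
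Fix $\alpha>\Lfull_M(\cC_R(\cH))$ and a full-set learner with $M$ examples and expected error at most $\alpha$. We regard it as a deterministic map from samples to randomized predictions. Fix also the target $h^\star$ and a compatible law.

\paragraph{Items.}
An \emph{item} is a pair $(x,V)$ with $h^\star(x)\in V\subseteq\cH(x)$, and its guess is $G(V)$. A demonstration $(x,y)$ starts as the item with $V=\{A\in\cH(x):y\in A\}$. A \emph{counterexample} for an item is a label $a\in h^\star(x)\,\triangle\,G(V)$. To \emph{update} the item with it, keep the members of $V$ that agree with $h^\star(x)$ at $a$. By Lemma~\ref{lem:guess}, the guess always contains $y$, so it is nonempty, and an item can be updated at most $\lambda$ times.

\paragraph{Auditing a block.}
The following procedure finds counterexamples but does not update any item.

\medskip
\noindent\textbf{Algorithm 1: Audit.}
\textbf{Input:} $n$ items, with inputs $x_j$ and guesses $u_j$.
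\begin{enumerate}
\item Set $I=[n]$.
\item While $I\ne\emptyset$ and $(u_j)_{j\in I}$ is not an $R$-consensus pattern, do the following. Call the verifier on independent pairs $(j,a)$ drawn as in Lemma~\ref{lem:refute} until one is a counterexample. Mark that item as \emph{refuted} and remove $j$ from $I$.
\item For $\tau\in[n]^M$, let $p_\tau$ be the output of the full-set learner on the examples $(x_j,u_j)$ indexed by $\tau$. Choose $\tau\in I^M$ with
\begin{equation}\label{eq:fit}
\sum_{j\in I}\bigl[1-p_\tau(u_j\mid x_j)\bigr]\le\alpha|I|.
\end{equation}
If $I=\emptyset$, choose $\tau=(1,\ldots,1)$.
\item For each $j\in I$, call the verifier on a label $a\sim p_\tau(\cdot\mid x_j)$. If $a\in u_j$ and $a$ is rejected, mark item $j$ as refuted.
\item Return $p_\tau$ and the counterexample of each refuted item.
\end{enumerate}

The choice in step~3 is possible. At that point $(u_j)_{j\in I}$ is a pattern of some member of $\cC_R(\cH)$. Apply the guarantee of the full-set learner to this member and the empirical distribution of $(x_j)_{j\in I}$. It says that \eqref{eq:fit} holds on average over $\tau\in I^M$.

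Let $N$ be the number of refuted items. By \eqref{eq:fit},
\[
\sum_{j=1}^n\bigl[1-p_\tau(h^\star(x_j)\mid x_j)\bigr]
\le\alpha n+(n-|I|)+\sum_{j\in I}p_\tau\bigl(u_j\setminus h^\star(x_j)\mid x_j\bigr).
\]
Here $n-|I|$ counts the items refuted in step~2, and the last sum is the conditional expectation of the number refuted in step~4. So on every block,
\begin{equation}\label{eq:audit}
\E\widehat L(p_\tau)\le\alpha+\frac{\E N}{n}.
\end{equation}

\paragraph{The learner.}
Every audit below uses fresh randomness.

\medskip
\noindent\textbf{Algorithm 2: Learning with a verifier.}
\textbf{Input:} $m=Tn$ demonstrations, turned into items and divided into blocks $B_1,\ldots,B_T$ of size $n$.
\begin{enumerate}
\item For $t=1,\ldots,T$:
\begin{enumerate}
\item Audit $B_t$, and let $p^t$ be the returned prediction.
\item Treat each item $z$ of each later block separately. Make a copy of $B_t$, replace the item at a uniformly random position by $z$, and audit the copy. If $z$ is refuted, update it with its counterexample. Discard everything else found by this audit.
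\end{enumerate}
\item Output the average of $p^1,\ldots,p^T$.
\end{enumerate}

From round $t$ on, the block $B_t$ does not change, and below $B_t$ denotes this final state.

\paragraph{The items remain independent.}
In round $s$, each later item takes one step of a Markov chain whose transition kernel depends only on $B_s$ and $h^\star$. Different items use independent randomness. The blocks $B_1,\ldots,B_{t-1}$ do not depend on the demonstrations in later blocks or on the randomness used for them. Therefore, given $B_1,\ldots,B_{t-1}$, the items of $B_t$ are independent with a common law $Q_t$. Its input marginal is $P$, because updates never change inputs.

\paragraph{Few items are refuted.}
For the analysis, add one independent demonstration and treat its item $z$ as a later item in all $T$ rounds. Let $N_t$ be the number of items refuted in step~1(a) of round $t$. Given $B_1,\ldots,B_{t-1}$, the item $z$ enters round $t$ with law $Q_t$, independently of $B_t$. The copy that contains $z$ thus has law $Q_t^n$, and the position of $z$ is uniform and independent of the copy. Hence $z$ is updated in round $t$ with probability $\E N_t/n$. Since $z$ is updated at most $\lambda$ times,
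\begin{equation}\label{eq:few}
\sum_{t=1}^T\frac{\E N_t}{n}\le\lambda.
\end{equation}

\paragraph{Generalization.}
The prediction $p^t$ is one of $n^M$ predictions $p_\tau$, each a fixed function of at most $M$ items of $B_t$. Apply Lemma~\ref{lem:compression} given $B_1,\ldots,B_{t-1}$, and then \eqref{eq:audit}:
\[
\E L(p^t)\le(1+\eta)\Bigl(\alpha+\frac{\E N_t}{n}+\frac{M\log n}{\eta n}\Bigr)+\frac Mn.
\]
The error of the output is the average of the $L(p^t)$. By \eqref{eq:few}, the average of the terms $\E N_t/n$ is at most $\lambda/T$.

\paragraph{The number of calls.}
There are $T+nT(T-1)/2\le nT^2$ audits. Together they make at most $m^2$ calls in step~4 and find at most $m^2$ counterexamples in step~2. Given the past, each call in step~2 finds a counterexample with probability at least $1/(2R)$. By the Chernoff bound, more than $4Rm^2$ such calls are needed with probability at most
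\[
\Pr\bigl[\Bin(4Rm^2,1/(2R))\le m^2\bigr]\le e^{-m^2/4}.
\]
In that event, stop and output any predictor. The learner now makes at most $5Rm^2$ calls. Letting $\alpha$ decrease to $\Lfull_M(\cC_R(\cH))$ completes the proof.
\end{proof}

\section{The Consensus Dimension}\label{sec:dimension}

It remains to learn the consensus class from full sets. The finite part of the next proof follows the one-inclusion argument of \cite{hlw} as used in \cite[Section~12.2]{source}. The compactness step there needs finite label sets, and we use the Littlestone bound instead.

\begin{lemma}\label{lem:full}
Let $\lambda=\lambda(\cH)<\infty$, $R\ge\lambda+3$ and $d=\dcon(\cH)<\infty$. Then
\[
\Lfull_M(\cC_R(\cH))\le\gamma+\frac d{M+1}.
\]
\end{lemma}

\begin{proof}
Fix inputs $x_1,\ldots,x_n$ with $n=M+1$. Let $\cA_i$ be the family of sets that occur at position $i$ in $R$-consensus patterns. By \eqref{eq:consensus} and a union bound, a set in $\cA_i$ agrees with some member of $\cH(x_i)$ on any given $\lambda+1$ labels. So a tree of depth $\lambda+1$ shattered by $\cA_i$ would be shattered by $\cH(x_i)$. Hence $\Ldim(\cA_i)\le\lambda$.

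A \emph{rule} assigns a distribution $p_{i,w}$ on $\Y$ to each position $i$ and each tuple $w$ of sets at the other positions. Its loss on a pattern $v$ is $\sum_i[1-p_{i,v_{-i}}(v_i)]$. Fix $\eta>0$. We find a rule with loss at most $d+(\gamma+2\eta)n$ on every pattern.

\paragraph{Finitely many patterns.}
Let $V$ be a finite set of patterns and $\mu$ a distribution on $V$. Let $b_i$ be the least probability of missing $v_i$ with a label chosen from $v_{-i}$, for $v\sim\mu$. A position whose input is repeated has $b_i=0$. Suppose that $b_i>\gamma$ at $d+1$ positions. By continuity, this also holds for a nearby rational $\mu$, which we write as a list with repetitions. Restricting the list to these positions only makes prediction harder. We obtain a $\gamma$-witness on $d+1$ distinct inputs, a contradiction.

Thus $\sum_ib_i\le d+\gamma n$ for every $\mu$. Labels have finitely many behaviors on $V$, so the finite minimax theorem gives a rule with loss at most $d+\gamma n$ on all of $V$. Each $\cA_i$ has VC dimension at most $\lambda$. By uniform convergence \cite{vc}, we may replace every $p_{i,w}$ by the uniform distribution on a list of $k$ labels and increase the loss by at most $\eta n$. Here $k$ depends only on $\lambda$ and $\eta$.

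\paragraph{All patterns.}
At position $i$, identify a label $a$ with the function $A\mapsto\mathbf 1\{a\in A\}$. Let $\overline\Y_i$ be the closure of these functions in $\{0,1\}^{\cA_i}$. The assignments of a list in $\overline\Y_i^{\,k}$ to each pair $(i,w)$ form a compact space, and the loss on each pattern is continuous on it. By the finite case, one assignment has loss at most $d+(\gamma+\eta)n$ on every pattern.

Let $f\in\overline\Y_i$. Any finitely many sets $A$ with $f(A)=1$ have a common label. Applied to the family of these sets, Theorem~\ref{thm:minimax} gives a distribution on $\Y$ that assigns mass at least $1-\eta$ to each of them. (If there are no such sets, take any distribution.) Replacing each $f$ by its distribution gives the required rule.

\paragraph{The learner.}
Fix such a rule for every sequence of $n$ inputs. The learner inserts the test input at a uniformly random position among the training inputs and applies the rule for the resulting sequence. This sequence has law $P^n$ and is independent of the position. So the expected error is at most $d/n+\gamma+2\eta$. Let $\eta\to0$.
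\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Letting $R\to\infty$ in Proposition~\ref{prop:lower} shows that the first quantity in \eqref{eq:floor} is at least the second. Letting $T,n\to\infty$ and then $\eta\to0$ in Theorem~\ref{thm:conversion} gives the reverse inequality. If $\dcon(\cH)$ is finite for some $R$, then it is finite for all larger $R$, and the second quantity is at most $\gamma$ by Lemma~\ref{lem:full}. If it is infinite for all $R$, then the second quantity is at least $\gamma$ by Lemma~\ref{lem:witness} with $\rho=1$. This proves \eqref{eq:floor}.

Suppose that $m<(d-1)/2$ and $m+q+2<\gamma R/4$. Lemma~\ref{lem:witness} and Proposition~\ref{prop:lower} give $\Lver_{m,q}(\cH)\ge\gamma/2-\gamma/4$, which proves the lower bound.

For the upper bound, take $M=\lceil4(d+1)/\gamma\rceil$, so that $\Lfull_M(\cC_R(\cH))\le5\gamma/4$ by Lemma~\ref{lem:full}. Theorem~\ref{thm:conversion} with $\eta=1/5$ and $T=\lceil10(\lambda+1)/\gamma\rceil$ gives
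\[
\Lver_{m,q}(\cH)\le1.62\,\gamma+\frac{6M\log n+M}{n}+e^{-m^2/4}.
\]
For $n=\lceil cM\gamma^{-1}\log(M/\gamma)\rceil$ with a large absolute constant $c$, the last two terms sum to at most $\gamma/3$. The sample size $m=Tn$ is as stated.
\end{proof}

\section{Boundedly Many Correct Labels}\label{sec:sunflower}

Throughout this section $|h(x)|\le\ell$. We use the following result.

\begin{theorem}[{\cite[Section~12.3]{source}}]\label{thm:source}
Let $\cG$ be a class with sets of size at most $\ell$ and $p=\dpack(\cG)<\infty$. For every $m$ there are $r=O_\ell((p+1)\log(2m))$ and a map from lists of $r$ full-set examples to predictors with the following property. Every nonempty sample of size at most $m$ that is realizable by $\cG$ has a list of $r$ of its examples, with repetitions allowed, whose predictor is correct on the whole sample.
\end{theorem}

\begin{lemma}[Finding a kernel]\label{lem:kernel}
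Let $R\ge2$, and let $S$ be the set of inputs of $m$ demonstrations. With at most $\ell^2Rm^2$ calls one can find $u\in\cK_R(\cH)$ with support $S$ such that $u(x)\subseteq h^\star(x)$ for all $x\in S$.
\end{lemma}

\begin{proof}
View each $h\in\cH$ as the set of its at most $\ell m$ correct pairs in $S\times\Y$. Let $U$ be the set of pairs known to be correct, initially the demonstrations. The \emph{petals} are the sets $h\setminus U$ for $h\supseteq U$.

If some petal is empty, then $U$ is the kernel of $R$ copies of one hypothesis. If there are $R$ pairwise disjoint petals, then $U$ is again a kernel. In either case we stop. Otherwise take a maximal family of pairwise disjoint petals. It has fewer than $R$ members, so we can test all their pairs with at most $\ell Rm$ calls. The petal of $h^\star$ is nonempty, and by maximality it meets one of them. Thus $U$ grows. This can happen at most $\ell m$ times.
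\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
For the upper bound, let $\dpack(\cK_R(\cH))<\infty$. Find $u$ by Lemma~\ref{lem:kernel}, and apply Theorem~\ref{thm:source} to $\cK_R(\cH)$ and the sample $((x_i,u(x_i)))_{i=1}^m$. The resulting predictor $g$ is correct for $h^\star$ at every $x_i$.

Each of the $r$ stored examples is described by its index $i$ and by the ranks of the labels of $u(x_i)$ within $h^\star(x_i)$. There are at most $(2^\ell m)^r$ descriptions. For fixed $h^\star$, each one specifies a predictor as a function of the indexed inputs; invalid descriptions receive a default predictor. Lemma~\ref{lem:compression} with $\eta=1$ gives
\[
\E L(g)\le\frac{2r\log(2^\ell m)+r}{m}.
\]
This is at most $\eps$ for the stated sample size. Choosing $R$ to attain $\dsun(\cH)$ gives the bound on $\mver_\cH(\eps)$.

For the lower bound, note that $\cK_R(\cH)\subseteq\cC_R(\cH)$ for $R\ge3$. Indeed, a label of the kernel is accepted by all $R$ hypotheses, and any other label by at most one. Every rule errs on some entry of each conflict block, so a packed witness is a $\gamma_0$-witness with $\gamma_0=1/(2(\ell+1)^2)$.

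Let $2\le p<\infty$, since the bound is trivial for $p\le1$. For every $R$, the class $\cC_R(\cH)$ has a $\gamma_0$-witness on at least $p$ inputs. Put $\rho=4\eps/\gamma_0\le1$. If $m\le(p-1)/(2\rho)$, then $\Lfull_m(\cC_R(\cH))\ge2\eps$ by Lemma~\ref{lem:witness}. Letting $R\to\infty$ in Proposition~\ref{prop:lower} gives $\Lver_{m,q}(\cH)\ge2\eps$ for every $q$. This is the lower bound. If $p=\infty$, the argument applies with every integer in place of $p$, so $\cH$ is not learnable.
\end{proof}

\section{What a Verifier Adds}\label{sec:adds}

\subsection{Lists, Agnostic Learning and Bandit Feedback}

We enumerate candidates and validate them, following Hopkins, Kane, Lovett and Mahajan~\cite{hopkins}. By Hoeffding's inequality, the errors of finitely many predictors can be estimated to any accuracy from fresh examples, using one call per example and no demonstrated labels.

\begin{proof}[Proof of Theorem~\ref{thm:C}]
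(i)$\Rightarrow$(ii). Given the demonstrations and the seed, run an $(m,q)$-learner on all $2^q$ sequences of answers. One of the outputs is that of the true run.

(ii)$\Rightarrow$(iii). Choose $n$ with $\Pr[\Bin(n,\eps)<m]\le\delta$. Apply the map in (ii) to every subsequence of length $m$ of $n$ demonstrations, and select among the outputs by validation. For the analysis, fix $h\in\cH$ whose mismatch probability $e=\Pr[h(x)\ne A]$ is within $\eps$ of the infimum. If $e\ge1-\eps$, every predictor has error at most $e+\eps$. Otherwise, except with probability $\delta$, at least $m$ examples have $A=h(x)$. The first $m$ of them are independent draws from a law compatible with $h$. So with probability at least $1-2\delta$, some candidate has error at most $e+\eps$. Rescaling $\eps$ and $\delta$ gives (iii).

(iii)$\Rightarrow$(i). Take $A=h^\star(x)$.

\paragraph{Bandit feedback.}
A bandit learner can ignore demonstrated labels, so bandit learnability implies (i). To obtain coverability, take a bandit learner with $m$ examples and expected error at most $1/2$. Run it on the constant input $x$ and reject all its proposals. Together with its final prediction, it names $m+1$ labels. Let $\pi_x$ be the law of a uniformly chosen one of them. Let $x\in\supp(h)$. If none of these labels lies in $h(x)$, then this is the true run for the target $h$, and it errs. Hence $\pi_x(h(x))\ge1/(2m+2)$.

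Conversely, assume (ii) and coverability. Take $m$ inputs, and draw $k$ independent labels from $\pi_{x_i}$ at each $x_i$. In an infinite sequence of such draws, the first correct label is a demonstration with law $\pi_{x_i}(\cdot\mid h^\star(x_i))$. Except with probability $m(1-\beta)^k$, it is among the first $k$ draws for every $i$. Apply the map in (ii) to all $k^m$ choices of one drawn label per input, and validate. For large $k$ this is a bandit PAC learner.
\end{proof}

\subsection{An Exponential Gain}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
Let $N=2^n$ and $\X=[N]$. We choose a table $c(x,\theta)\in\{0,1\}$, indexed by inputs $x$ and keys $\theta\in[N]$, in which no $3n$ keys agree with each other on $3n$ inputs. A uniformly random table fails with probability at most $N^{6n}2^{-3n(3n-1)}=2^{3n-3n^2}<1$, so such a table exists. For $y\in[N]^\X$ and $\theta\in[N]$, put
\[
h_{y,\theta}(x)=\bigl\{(y_x,*),\ (y_x,c(x,\theta)),\ \theta\bigr\}.
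\]
There are $4N$ labels in all.

\paragraph{The learner.}
If a key is demonstrated, predict it. Otherwise every demonstration reveals $y_x$. If the sample has at least $3n$ distinct inputs, test $(y_x,0)$ at $3n$ of them to find $c(x,\theta)$. Fewer than $3n$ keys remain possible. Test them all and predict the accepted one. If the sample has fewer than $3n$ distinct inputs, memorize it.

An error requires that the $m+1$ training and test inputs take at most $3n$ values and that the test input occurs only once. By exchangeability, this has probability at most $3n/(m+1)$.

\paragraph{The lower bound.}
Let $P$, $y$ and $\theta$ be uniform, and demonstrate $(y_x,*)$. Given the demonstrations, each label at each undemonstrated input is correct with probability at most $1/N$. Consider the run in which all calls are rejected. It depends on the target only through the demonstrations. The true run can succeed only if the test input was demonstrated, or if one of the $q$ calls or $k$ final labels of this run is correct at an undemonstrated input. These events have total probability at most $(m+q+k)/N$. The same bound therefore holds for some fixed target.
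\end{proof}

\section{Limits of the Reduction}\label{sec:limits}

\begin{proof}[Proof of Theorem~\ref{thm:E}]
In both parts, let $R\ge4$ and $u\in\cC_R(\cH)$, with $\mu$ as in \eqref{eq:consensus}. At an input in $\supp(u)$, a label is accepted with probability at least $3/4$ if it belongs to $u$, and at most $1/4$ if it does not.

\paragraph{Part (a).}
Let $\X=[n]$, and for $y\in\N^n$ put
\[
h_y(j)=\{(k,y_j,y_k):k\in[n]\}.
\]
The sets have $n$ labels, so $\lambda(\cH)\le n$. Every correct label at $j$ determines $y_j$. So for each $j\in\supp(u)$ there is a value $c_j$ with $\mu(y_j=c_j)\ge3/4$. For $j,k\in\supp(u)$, the label $(k,c_j,c_k)$ is accepted at $j$ with probability at least $1/2$. It is therefore the unique label of $u(j)$ with first entry $k$. One full set thus reveals a correct label $(k,c_k,c_k)$ at every $k\in\supp(u)$.

For the lower bound, take $P$ uniform and $y$ uniform on $[N]^n$, and demonstrate $(j,y_j,y_j)$ at $j$. Consider the run that rejects every label whose first entry is an unseen input and answers the other calls truthfully. Given the demonstrations, it is independent of the unseen coordinates of $y$. It differs from the true run with probability at most $q/N$, and it is correct at an unseen test input with probability at most $1/N$. Hence the expected error is at least $1-m/n-(q+1)/N$. Let $N\to\infty$.

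\paragraph{Part (b).}
Let $\X=\N$, and for $y\in\N^\N$ and $\theta\in\N$ put
\[
h_{y,\theta}(x)=\{(y_x,t):0\le t\le\theta\}\cup\{\theta\}.
\]
A shattered set of labels lies inside one of these sets, so it contains at most one integer. It also contains at most one pair, because $(a,t)$ is accepted whenever $(a,t+1)$ is. So the VC dimension is at most two.

We claim that $u(x)$ contains an integer for every $x\in\supp(u)$. The set $u(x)$ is finite, since $\mu$ has finite support. If it contains a pair, choose $(a,t)\in u(x)$ with $(a,t+1)\notin u(x)$. Then $\mu(\theta=t)\ge3/4-1/4$, so $t\in u(x)$. This proves the claim. An integer label has the same acceptance probability at every input, so it belongs to $u$ throughout $\supp(u)$. One full set therefore suffices.

For the lower bound, take $P$, $\theta$ and $y_1,\ldots,y_N$ uniform on $[N]$, independently, and demonstrate $(y_x,0)$. Given the demonstrations and the seed, an $(m,q)$-learner has at most $2^q$ possible outputs. Each is correct at an unseen input with probability at most $1/N$. The expected error is thus at least $1-(m+2^q)/N$. Let $N\to\infty$.
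\end{proof}

\end{document}
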